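# The Energy Cost of Data Compression with Distortion Constraints on a Sensor Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy needed to compress data to nearly the rate-distortion limit. Each sensor of a $d$-dimensional grid holds one sample of an i.i.d. finite-alphabet source. The sensors exchange messages with their neighbors and then report to a receiver with unlimited computing power. The receiver must meet an average distortion constraint that lies strictly between its two extreme values. Compression energy is measured in bit-hops per sample, and the reported rate must be within $\epsilon$ of the rate-distortion function.

If messages only move forward, toward one corner of the grid, we prove that the minimum energy is $\Theta((\epsilon^{-1}\log(1/\epsilon))^{1/d})$. We then design an interactive algorithm whose energy is $\epsilon^{-o(1)}$ in the plane and $O(\log^{9/d}(1/\epsilon))$ for $d\ge3$, using polylogarithmically many logic gates per sample. Every protocol needs energy $\Omega(\log^{1/d}(1/\epsilon))$, and $\Omega(\epsilon^{-1/2})$ on a line. Thus the limit cannot be approached with bounded energy in any dimension, while interaction removes the polynomial cost exactly when $d\ge2$. Consequences for the total energy of compression and transmission are also given.

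## 1. Introduction

We consider a field of $N$ sensors that must describe their readings to a distant receiver, subject to a distortion constraint. Every transmitted bit costs energy, so the description should be short. A short description requires many readings to be quantized together, even when they are independent. This joint processing moves information between sensors, which also costs energy. The goal is to find how the second cost grows as the first is pushed to its Shannon limit.

The balance between these costs is a basic design question for sensor networks. It is studied experimentally in [Barr and Asanović 2006] and [Sadler and Martonosi 2006]. Work in [Pattem et al. 2004] considers data that is compressed at each stage of its route to a sink. Work in [Neely and Sharma 2008], the starting point of this paper, treats a fading link with a distortion constraint. It shows that minimum power is the minimum over rates $r$ of $h^*(r)+g^*(r)$, where $h^*$ is compression power and $g^*$ is transmission power, and it gives an on-line algorithm that approaches this value. There, $h^*$ is computed from a given finite table of compressors. This leaves open how small $h^*$ can be over all compressors.

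To pose that question we use the *information friction* measure of [Grover 2015], which charges a computation for the number of bits it moves times the distance they travel. Lower bounds of this kind for channel coding appear in [Grover 2015] and [Blake and Kschischang 2016]. For lossy compression, the natural benchmark is to gather $n$ samples and quantize them as a block. The best block codes have redundancy of order $(\log n)/n$, under regularity conditions [Zhang et al. 1997], so this method needs energy polynomial in $1/\epsilon$. Communication between scalar quantizers is studied in [Sun and Goyal 2012], and interaction is known to improve rates for correlated sources [Ma and Ishwar 2010]. We are not aware of earlier bounds on the energy of a general lossy encoder in terms of its gap to the rate-distortion function.

In this paper we prove the following bounds, up to constant factors, for the model of Section 2. Here $\Lambda=\ln(1/\epsilon)$.

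| Grid | Forward protocols (exact order) | All protocols: lower bound | All protocols: upper bound |
|---|---|---|---|
| $d=1$ | $\Lambda/\epsilon$ | $\epsilon^{-1/2}$ | $\Lambda/\epsilon$ |
| $d=2$ | $(\Lambda/\epsilon)^{1/2}$ | $\Lambda^{1/2}$ | $\exp(O(\sqrt{\Lambda\ln\Lambda}))$ |
| $d\ge3$ | $(\Lambda/\epsilon)^{1/d}$ | $\Lambda^{1/d}$ | $\Lambda^{9/d}$ |

No forward protocol beats block quantization by more than a constant factor. Sending messages in both directions gives a subpolynomial cost in the plane and an exponential saving in three dimensions. The last two columns do not match, and we do not determine the exact order for general protocols.

The role of dimension has a simple explanation. Near the Shannon limit, the receiver's uncertainty about a cube of $n$ samples must look like noise, whose log-likelihood fluctuates by about $\sqrt n$. A cube that chooses its report alone cannot produce these fluctuations. It has to exchange about $\sqrt n$ bits with its surroundings, and it has about $n^{1-1/d}$ boundary edges to carry them.

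The next section gives the model. Section 3 proves the lower bounds and solves the forward case. Section 4 develops the interactive algorithm, and Section 5 improves it for $d\ge3$. Total energy is treated in Section 6.

## 2. System Model

Sensors occupy the points of $\{1,\dots,L\}^d$, and $N=L^d$. Sensor $v$ holds a sample $X_v$. The samples are i.i.d. with law $P$ on a finite set $\mathcal X$, where $p_{min}=\min_xP(x)>0$. The reconstruction alphabet $\mathcal Y$ is finite, and the distortion measure satisfies $0\le\rho(x,y)\le\rho_{max}<\infty$. We fix a distortion level $D$ with
$$\mathbb E\min_y\rho(X,y)<D<\min_y\mathbb E\rho(X,y),$$
and write $R=R(D)>0$ for the rate-distortion function at $D$.

Information is measured in nats unless stated otherwise, and $\mathrm{KL}$ denotes relative entropy. The letters $c,C$ denote positive constants that depend only on $P,\rho,D,d$ and may change from line to line. The gap $\epsilon$ is always sufficiently small in terms of the same quantities.

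### 2.1 Protocols, Rate, and Energy

The sensors and the receiver share a random variable $\omega$ that is independent of the samples. A *protocol* runs for finitely many rounds. In each round, each sensor may send a message from a finite set to each grid neighbor. The message is a function of $\omega$, the sensor's sample, and the messages it received earlier. At the end, sensor $v$ computes from the same data a *report* $M_v$, also from a finite set.

The receiver forms reconstructions $Y_v$ as arbitrary functions of $\omega$ and $M=(M_v)$. We consider only protocols that satisfy
$$\frac1N\sum_v\mathbb E\rho(X_v,Y_v)\le D .$$

Let $\Pi_e$ be the list of all messages sent over edge $e$. The *rate* and the *compression energy* per sample are
$$r=\frac1NH(M\mid\omega),\qquad h=\frac1N\sum_eH(\Pi_e\mid\omega).$$
A protocol is *forward* if every message goes in the direction of an increasing coordinate.

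### 2.2 Discussion of the System Model

Entropy is a lower bound on the expected length of any self-delimiting encoding. Our lower bounds therefore apply to actual bit counts, and they hold even if local computation and entropy coding are free. The algorithm of Section 4 uses fixed-length messages and reports, and we also bound its logic gates.

Routing a direct link along grid edges lengthens it by at most a factor $\sqrt d$. Hence bit-hops agree with the bit-meters of [Grover 2015] up to a constant. The grid can represent either a sensor field or the memory cells of a compression chip.

All sensors report at the same price per bit, as they would to a distant base station. As in [Neely and Sharma 2008], only data from one timeslot is compressed together. Unlike that work, we assume independent samples. All gains from cooperation are then due to quantization.

## 3. Minimum Compression Energy

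### 3.1 The Functions $h^*(r)$ and $h_f^*(r)$

**Definition 1.** For $r>R$, let $h^*(r)$ be the infimum of $h$ over all grid sizes $L$ and all protocols of rate at most $r$. Let $h_f^*(r)$ be the same infimum over forward protocols.

**Theorem 1** (Forward Protocols). *For every $d\ge1$,*
$$c(\Lambda/\epsilon)^{1/d}\le h_f^*(R+\epsilon)\le C(\Lambda/\epsilon)^{1/d}.$$

**Theorem 2** (General Protocols). *For every $d\ge1$ we have $h^*(R+\epsilon)\ge c\Lambda^{1/d}$. For $d=1$ we have $h^*(R+\epsilon)\ge c\epsilon^{-1/2}$.*

For $d=1$ the sensor index can be read as time. A forward protocol is then a one-pass encoder, and $\Pi_e$ is the memory it carries from one slot to the next. Theorem 1 says that this memory must average $\Omega(\Lambda/\epsilon)$ bits, however long the receiver waits before decoding.

### 3.2 Structure of the Receiver's Uncertainty

We use the dual form of the rate-distortion function [Gallager 1968, Section 9.4]. There exist $\lambda\ge0$ and $\alpha:\mathcal X\to(0,\infty)$ such that
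$$R=\mathbb E\ln\alpha(X)-\lambda D,\qquad c_y:=\sum_xP(x)\alpha(x)e^{-\lambda\rho(x,y)}\le1\quad\text{for all }y. \tag{1}$$
Define the channel $W(x|y)=P(x)\alpha(x)e^{-\lambda\rho(x,y)}/c_y$. Its entries are positive, so there is a constant $\theta\in(0,1)$ with $W(x|y)\ge\theta P(x)$ for all $x,y$.

**Definition 2.** An *$n$-triple* $(\mu,\ell,Q)$ consists of a law $\mu$ on $\mathcal X^n$, a number $\ell$, and a mixture $Q$ of the product laws $W^n(\cdot|y)$, $y\in\mathcal Y^n$, such that
$$\mu\le e^{\ell}P^n,\qquad K:=\mathrm{KL}(\mu\|P^n)\ge nR/8 .$$
Its *slack* is $s=\ell-K\ge0$, and its *mismatch* is $\kappa=\mathrm{KL}(\mu\|Q)$.

Here $\mu$ will be the law of the samples in a cube given that cube's reports, and $Q$ the law they would have under an ideal code. Zero slack means that $\mu$ is $P^n$ conditioned on a set. The first lemma says that a good, cheap protocol yields small slack and small mismatch. The second says that they cannot both be small.

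**Lemma 1.** *Suppose a protocol has rate at most $R+\epsilon$ and energy $h$. Let $a\ge16h/R$ be a positive integer, and let $n=a^d$. Then there is an $n$-triple with*
$$\kappa\le Cn\epsilon,\qquad s\le Chn/a .$$
*If the protocol is forward, the triple can be chosen with $s=0$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Every $n$-triple satisfies the following.*

*(a) $\displaystyle\kappa\ge\frac15\ln\frac{\sqrt n}{1+s}-C$.*

*(b) If $n\ge C$ and $s\le cn$, then $\kappa\ge e^{-Cn}$.*

*Proof.* See Appendix B. ∎

Part (a) is an entropy version of the convolution inequality conjectured in [Talagrand 1989]. That inequality was recently proved in [Chen 2025] (up to an iterated logarithm), [Lu et al. 2026], and [Marsh 2026]. We need only the easier range in which $\ell$ is at least proportional to $n$. Our proof is direct, and uses the time-averaging idea of [Talagrand 1989] and [Chen 2025, Lemma 4].

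### 3.3 Proof of Theorems 1 and 2

Consider a protocol with rate at most $R+\epsilon$ and energy $h$. Let $C_1$ be a sufficiently large constant.

*Forward protocols.* Apply Lemma 1 with $a=\lceil C_1(1+h)\rceil$. Because $s=0$ and $n$ is large, Lemma 2(a) gives $\frac1{20}\ln n\le Cn\epsilon$. This implies first $n\ge c/\epsilon$, and then $n\ge c\Lambda/\epsilon$. Since $n\le C(1+h)^d$, the lower bound of Theorem 1 follows.

For the upper bound, route every sample to the corner $(L,\dots,L)$. This is a forward protocol with energy $O(L)$. The strong functional representation lemma [Li and El Gamal 2018] states that any pair $(A,B)$ can be realized with $B$ a function of $(A,\omega)$, where $\omega$ is independent of $A$ and, in bits,
$$H(B|\omega)\le I(A;B)+\log_2(I(A;B)+1)+4 .$$
Apply it to $N$ independent copies of a pair $(X,Y)$ that attains $R(D)$, and let the corner report $Y^N$. The rate is at most $R+C(\ln N)/N$, so $N=O(\Lambda/\epsilon)$ suffices.

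*General protocols.* With the same $a$, Lemma 1 gives $s\le Cn/C_1$, so Lemma 2(b) applies. Thus $e^{-Cn}\le Cn\epsilon$, which gives $n\ge c\Lambda$ and $h\ge c\Lambda^{1/d}$.

*The line.* For $d=1$ take $n=a=\lceil C_1(1+h)^2\rceil$. Then $s\le Ch$, and Lemma 2(a) gives $\kappa\ge1$. Hence $1\le Cn\epsilon$, so $h\ge c\epsilon^{-1/2}$. ∎

## 4. The Interactive Compression Algorithm

The algorithm is a polar code laid out on nested cubes. A bit is settled locally as soon as it is nearly uniform or nearly determined. Only unsettled bits are passed to larger cubes.

The ingredients have the following origins. Source polarization is from [Arıkan 2010], and randomized successive encoding is from [Korada and Urbanke 2010]. Combining large random kernels with Arıkan's kernel, under a potential function, follows [Guruswami et al. 2022]; see also [Wang and Duursma 2021]. Stopping the recursion at settled bits follows [Alamdar-Yazdi and Kschischang 2011] and [Mondelli et al. 2021]. We use a logarithmic potential, so that the stopping threshold costs only a power of $\Lambda$.

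### 4.1 Bit Sources and Kernels

A *bit source* is a pair $(U;S)$, where $U\in\{0,1\}$ and the side information $S$ takes finitely many values. Let $b=\Pr[U=0|S]-\Pr[U=1|S]$, and define
$$T=\mathbb E|b|,\qquad Z=\mathbb E\sqrt{1-b^2},\qquad H=H(U|S)\text{ in bits}.$$
Small $T$ means that $U$ is nearly uniform given $S$, and small $Z$ means that it is nearly determined. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$, so $H\le Z$. The *potential* of the source is
$$g=\psi(\min[T,Z]),\qquad\psi(x)=(3+\ln(1/x))^{-2},\quad\psi(0)=0 .$$
Differentiating twice shows that $\psi$ is increasing and concave on $[0,1]$.

A *kernel* is an invertible $k\times k$ binary matrix $G$. Take $k$ independent copies $(U_i;S_i)$ of a source, and put $V=GU^k$ modulo 2. The *children* of the source are $(V_i;S^k,V^{i-1})$ for $i=1,\dots,k$. By the chain rule, their entropies sum to $kH$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ be a power of two, and put $\gamma=C_0(\ln k)^2/\sqrt k$. Every bit source has a kernel for which the potentials of the children satisfy $\sum_ig_i\le\gamma kg$.*

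*Proof.* See Appendix C. ∎

### 4.2 The Algorithm

The control parameter is a power of two $a$. We put $k=a^d$, and require $k$ to be large enough that $\gamma\le k^{-4/9}$, with $k\le1/\epsilon$. Let $J$ be the least integer with $k^J\ge\epsilon^{-3}$, and take $L=a^J$. Then
$$N=k^J\le\epsilon^{-4},\qquad\gamma^J\le\epsilon^{4/3},\qquad J\le4\Lambda/\ln k. \tag{2}$$
A *level-$j$ cell* is one of the aligned cubes of side $a^j$. One sensor in each cell is its *leader*. The stopping threshold is $\delta=\epsilon^6$.

*Labels.* Let $(X,Y)$ attain the rate-distortion function at level $D-2\rho_{max}\epsilon$. By convexity of that function, $I(X;Y)\le R+C\epsilon$. Put $q=\lceil\log_2(|\mathcal Y|/\epsilon)\rceil$. Choose $\phi:\{0,1\}^q\to\mathcal Y$ so that each $\phi^{-1}(y)$ is a lexicographic interval with at least $(1-\epsilon)2^q\Pr[Y=y]$ elements. This is possible because $\epsilon2^q\ge|\mathcal Y|$.

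Define a random label $\xi\in\{0,1\}^q$ as follows. With probability $1-\epsilon$ it is uniform on $\phi^{-1}(Y)$, and otherwise it is uniform on $\{0,1\}^q$. Convexity of relative entropy gives the first bound below, and the construction gives the second:
$$q\ln2-H(\xi|X)\le I(X;Y)+\ln\frac1{1-\epsilon}\le R+C\epsilon,\qquad\mathbb E\rho(X,\phi(\xi))\le D-\rho_{max}\epsilon. \tag{3}$$
The *ideal law* is the one under which the pairs $(X_v,\xi_v)$ are independent copies of $(X,\xi)$.

*The forest.* We construct in advance a forest of bit sources. Its roots, at level 0, are the $q$ bits of $\xi$, each with $X$ and the earlier bits as side information. A source is *unsettled* if $\min[T,Z]>\delta$. Every unsettled source at a level $j<J$ is split by its kernel from Lemma 3, and its children have level $j+1$. All other sources are leaves. A leaf with $T\le\delta$ is *frozen*.

A level-$j$ source has one *instance* in every level-$j$ cell. The instances of the roots are the label bits of the sensors. The instances of the children of a source are obtained by applying its kernel to its instances in the $k$ subcells. Thus the $qN$ leaf instances are an invertible linear function of the labels.

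*The Interactive Compression Algorithm:* The roots are visited in order. Before a root is visited, each sensor computes the log-odds of that bit, given its sample and its earlier label bits. A visit to a source takes place in all cells of its level at once. It begins with each leader holding the log-odds of its instance, and ends with each leader holding a value for that instance.

- *Frozen leaf:* The leader sets the value to a fresh shared random bit.
- *Other leaf:* The leader draws the value according to its log-odds, and appends the value to its report.
- *Split source:* Each leader sends its log-odds to the leader of the enclosing cell. For $i=1,\dots,k$, that leader computes the log-odds of $V_i$ given $V^{i-1}$, and obtains $V_i$ by visiting child $i$. It then computes $G^{-1}V$ and returns one bit to each of the $k$ subcell leaders.

Log-odds are stored and sent as fixed-point numbers of $O(\Lambda)$ bits. The receiver knows all leaf instances. It inverts the linear map to get the labels, and sets $Y_v=\phi(\xi_v)$.

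**Theorem 3** (Algorithm Performance). *The algorithm meets the distortion constraint and satisfies*
$$r\le R+C\epsilon,\qquad h\le C\Lambda^4a\sum_{j=0}^{J-1}(a\gamma)^j. \tag{4}$$
*The sensors use $2^k(k\Lambda)^{O(1)}$ logic gates per sample. For $d=2$ it follows that*
$$h^*(R+\epsilon)\le\exp\big(C\sqrt{\Lambda\ln\Lambda}\big).$$
*Also for $d=2$, energy $\epsilon^{-o(1)}$ is achievable with $\Lambda^{O(1)}$ gates per sample.*

All message and report lengths are fixed in advance. Hence some fixed choice of the random bits also meets the distortion constraint, and the algorithm can be made deterministic.

### 4.3 Performance Analysis for Theorem 3

*Unsettled sources.* By Lemma 3 and induction, the potentials at level $j$ sum to at most $q(\gamma k)^j$. An unsettled source has potential at least $\psi(\delta)\ge c\Lambda^{-2}$. So the number $A_j$ of unsettled sources at level $j$ satisfies
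$$A_j/k^j\le C\Lambda^3\gamma^j. \tag{5}$$
In particular, $A_J/k^J\le\epsilon$ by (2).

*Rate.* Give a source at level $j$ the weight $k^{-j}$, which is its number of instances per sample. Splitting preserves both total weight and total weighted entropy. So the leaves have total weight $q$, and the weighted sum of $1-H$ over the leaves is $q-H(\xi|X)/\ln2$.

A leaf that is not frozen either has $H\le Z\le\delta$ or is unsettled at level $J$. The number of reported bits per sample is therefore at most
$$q-\frac{H(\xi|X)}{\ln2}+q\delta+\frac{A_J}{k^J}.$$
With (3), this gives $r\le R+C\epsilon$.

*Precision.* Every label has conditional probability at least $\epsilon2^{-q}$ given $X$. So the log-odds at level 0 have magnitude $O(\Lambda)$.

The log-odds of $V_i$ given $V^{i-1}$ is a function of the $k$ input log-odds, and it vanishes when they all vanish. Its derivative with respect to input $m$ is
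$$\Pr[U_m=0\mid S^k,V^{i-1},V_i=0]-\Pr[U_m=0\mid S^k,V^{i-1},V_i=1]\in[-1,1].$$
Hence all log-odds have magnitude $O(N\Lambda)$. Rounding errors of at most $\eta$ per computation accumulate to at most $2k^j\eta$ at level $j$. Take $\eta=\delta/(4N)$. Then $O(\Lambda)$ bits per number suffice, and every reported bit is drawn with a probability within $\delta$ of the exact one.

*Distortion.* Consider a source $\mathsf t$ at level $j$, and regard the roots as siblings. The leaf instances fixed before the visit to $\mathsf t$ are in bijection with the instances of the earlier siblings of $\mathsf t$ and of its ancestors. Each of the latter instances depends on the labels in a single level-$j$ cell. By induction on $j$, those in a given cell, together with that cell's samples, are exactly the side information of the cell's instance of $\mathsf t$.

Different cells are independent under the ideal law. So, given all samples and all earlier leaf instances, the instances of $\mathsf t$ are independent, with the log-odds that the algorithm would compute in exact arithmetic.

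Now couple the algorithm with the ideal law, one leaf instance at a time. The probability that the first disagreement occurs at a given frozen instance is at most $T/2\le\delta$. At any other instance it is at most $\delta$, by the precision bound. The two sets of labels thus differ with probability at most $qN\delta\le\epsilon$. By (3), the average distortion is at most $D$.

*Energy.* Each instance of a split source at level $j$ causes $O(\Lambda)$ bits to travel at most $da^{j+1}$ hops. By (5), level $j$ costs at most $C\Lambda^4a(a\gamma)^j$ per sample. This proves (4).

*Gates.* The forest and all constants are built into the circuit. One use of a kernel requires $k$ ratios of sums of at most $2^k$ terms. Computed in the logarithmic domain to $O(\Lambda)$ bits, this takes $2^k(k\Lambda)^{O(1)}$ gates. There are at most $qJ$ such uses per sample. The level-0 log-odds take $\Lambda^{O(1)}$ gates, because the sets $\phi^{-1}(y)$ are intervals. Drawing the reported bits also takes $\Lambda^{O(1)}$ gates per sample.

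*The plane.* For $d=2$ we have $a=\sqrt k$ and $a\gamma=C_0(\ln k)^2$. Then (2) and (4) give
$$\ln h\le C\ln\Lambda+\tfrac12\ln k+C\Lambda\frac{\ln\ln k}{\ln k}.$$
Choosing $\ln k=\sqrt{\Lambda\ln\Lambda}+O(1)$ gives the first planar claim. Choosing instead $k\in[\frac14\ln\Lambda,\ln\Lambda]$ makes the right side $o(\Lambda)$ and gives $2^k\le\Lambda$. This is the second claim. In both cases, replacing $\epsilon$ by $\epsilon/C$ brings the rate to $R+\epsilon$. ∎

## 5. A Simple Improvement in Three or More Dimensions

For $d\ge3$ the sum in (4) is dominated by its lowest levels. At those levels it is cheaper to send the raw samples.

**Theorem 4.** *For $d\ge3$ we have $h^*(R+\epsilon)\le C\Lambda^{9/d}$. This is achievable with $\Lambda^{O(1)}$ gates per sample.*

*Proof.* Fix a constant $a$ for which $\gamma\le k^{-4/9}$. Then $a\gamma\le a^{1-4d/9}\le a^{-1/3}$. Let $j_0$ be the least integer with $a^{j_0}\ge\Lambda^{9/d}$.

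Every sensor first sends its sample to the leader of its level-$j_0$ cell, at a cost of $O(a^{j_0})$ per sample. That leader carries out all steps of the lower levels itself, including their reports. Rate, distortion, and gate count are unchanged. The remaining levels cost at most
$$C\Lambda^4\sum_{j\ge j_0}a^{j(1-4d/9)}\le C\Lambda^4\Lambda^{(9/d)(1-4d/9)}=C\Lambda^{9/d}.$$
Rescaling $\epsilon$ by a constant completes the proof. ∎

## 6. Minimum Total Energy

Suppose that reporting one nat costs $\tau$ times as much as moving one nat by one hop. This is the linear case $g^*(r)=\tau r$ of the problem in [Neely and Sharma 2008], and large $\tau$ corresponds to a distant receiver. If compression were free, the energy per sample would be $\tau R$. The true minimum exceeds this by
$$\Gamma(\tau)=\inf_{\epsilon>0}\,[\tau\epsilon+h^*(R+\epsilon)].$$
Define $\Gamma_f(\tau)$ in the same way from $h_f^*$.

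**Theorem 5** (Total Energy). *For large $\tau$ and every $d\ge1$,*
$$\Gamma_f(\tau)=\Theta\big((\tau\ln\tau)^{1/(d+1)}\big),\qquad\Gamma(\tau)\ge c(\ln\tau)^{1/d}.$$
*Moreover:*

- *For $d=1$, $\Gamma(\tau)\ge c\tau^{1/3}$.*
- *For $d=2$, $\Gamma(\tau)\le\exp(C\sqrt{\ln\tau\,\ln\ln\tau})$.*
- *For $d\ge3$, $\Gamma(\tau)\le C(\ln\tau)^{9/d}$.*

*Proof.* The function $h^*$ is non-increasing. So for every $\epsilon_0>0$,
$$\min[\tau\epsilon_0,\,h^*(R+\epsilon_0)]\le\Gamma(\tau)\le\tau\epsilon_0+h^*(R+\epsilon_0),$$
and likewise for $\Gamma_f$. For $\Gamma_f$, use Theorem 1 with $\epsilon_0=(\tau\ln\tau)^{1/(d+1)}/\tau$. For the two lower bounds on $\Gamma$, use Theorem 2 with $\epsilon_0=\tau^{-2/3}$. For the upper bounds, use Theorems 3 and 4 with $\epsilon_0=1/\tau$. ∎

## 7. Conclusion

For i.i.d. finite-alphabet samples on a grid, the bit-hop energy of lossy compression diverges at the rate-distortion limit. Forward protocols pay a polynomial price, whose order we have found exactly. Interaction makes the price subpolynomial in the plane and polylogarithmic in higher dimensions, but it remains polynomial on a line.

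These results are asymptotic, and the kernels in our analysis are too large for practical use. The exponent on the line, which lies between $1/2$ and $1$, remains open. So do the exact power of the logarithm for $d\ge3$ and the question of whether polylogarithmic energy suffices in the plane.

## Appendix A – Proof of Lemma 1

Write $X$ and $Y$ for the vectors of all samples and reconstructions. By (1) and the bound $I(X;M|\omega)\le N(R+\epsilon)$,
$$\mathbb E\,\mathrm{KL}\big(P_{X|M,\omega}\,\|\,W^N(\cdot|Y)\big)=I(X;M|\omega)+\sum_v\mathbb E\big[\lambda\rho(X_v,Y_v)-\ln\alpha(X_v)+\ln c_{Y_v}\big]\le N\epsilon. \tag{6}$$
The rate-distortion function is convex and non-increasing, so we also have
$$\sum_vI(X_v;M|\omega)\ge\sum_vI(X_v;Y_v)\ge NR. \tag{7}$$

*Choice of cubes.* Placing independent copies of the protocol side by side preserves rate, energy, distortion, and the forward property. We may therefore take $L$ as large as we like.

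As in the stencil argument of [Grover 2015], partition the grid into cubes of side $a$ with a uniformly random offset. Each edge joins different cubes with probability $1/a$. Fix an offset for which these edges have total entropy at most $Nh/a$.

For large $L$, the incomplete cubes contain at most a fraction $\min[1/2,R/(2\ln|\mathcal X|)]$ of the sensors. The number of complete cubes then lies between $N/(2n)$ and $N/n$.

Order all cubes lexicographically. For a cube $B$, let $X_{<B}$ be the samples in earlier cubes, and let $\Pi_B$ be the messages on the edges with exactly one endpoint in $B$. For a complete cube put
$$\kappa_B=\mathbb E\,\mathrm{KL}\big(P_{X_B|X_{<B},M,\omega}\,\|\,W^n(\cdot|Y_B)\big).$$
Averaging over the complete cubes gives
$$\operatorname{avg}H(\Pi_B|\omega)\le\beta:=\frac{4hn}a,\qquad\operatorname{avg}I(X_B;M|\omega)\ge\frac{nR}2,\qquad\operatorname{avg}\kappa_B\le2n\epsilon. \tag{8}$$
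The first bound holds because each cut edge touches two cubes. The second follows from (7) and independence of the samples. The third follows from (6) and the chain rule.

*The triple.* Let $F=\omega$ for a general protocol, and $F=(\omega,X_{<B})$ for a forward protocol. In both cases $F$ is independent of $X_B$. For each value of $(F,M_B)$ define
$$\mu=P_{X_B|F,M_B},\qquad\ell=-\ln\Pr[M_B|F],\qquad Q=\mathbb E\big[W^n(\cdot|Y_B)\mid F,M_B\big].$$
Bayes' rule gives $\mu\le e^\ell P^n$. Define $K,s,\kappa$ by the formulas of Definition 2. Then
$$\mathbb EK=I(X_B;M_B|F),\qquad\mathbb Es=H(M_B|X_B,F),\qquad\mathbb E\kappa\le\kappa_B,$$
where the last bound uses joint convexity of relative entropy.

The reports $M_B$ are determined by $(X_B,\Pi_B,\omega)$, so $\mathbb Es\le H(\Pi_B|\omega)$. In a forward protocol, only samples in $B$ and in earlier cubes can influence $M_B$. In that case $s=0$ almost surely.

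Given $\omega$, the event that $\Pi_B$ takes a specified value is the intersection of a condition on $X_B$ and a condition on $X_{B^c}$. Indeed, each side must send the specified messages when it receives the specified messages. It follows that $X_B$ and $X_{B^c}$ are independent given $(F,\Pi_B,M_B)$. The reports outside $B$ are determined by $(X_{B^c},\Pi_B,\omega)$. Hence
$$I(X_B;M|\omega)\le I(X_B;M|F)\le I(X_B;M_B,\Pi_B|F)\le\mathbb EK+H(\Pi_B|\omega).$$

*Selection.* Now choose $B$ uniformly among the complete cubes. The assumption on $a$ gives $\beta\le nR/4$. So (8) yields
$$\mathbb EK\ge nR/4,\qquad\mathbb Es\le\beta,\qquad\mathbb E\kappa\le2n\epsilon .$$
We always have $K\le n\ln(1/p_{min})$. Thus $\Pr[K\ge nR/8]\ge2p$, where $p=R/(16\ln(1/p_{min}))$. By Markov's inequality, the event $\{K\ge nR/8,\ s\le\beta/p\}$ has probability at least $p$. Some outcome in this event has $\kappa\le2n\epsilon/p$, and has $s=0$ in the forward case. This outcome gives the required triple. ∎

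## Appendix B – Proof of Lemma 2

### Part (a)

Let $Q_t$ be the law obtained from $Q$ by resampling each coordinate from $P$ at rate 1 for time $t$. It is the same mixture as $Q$, with $W$ replaced by $W_t=e^{-t}W+(1-e^{-t})P$. Put $f_t=Q_t/P^n$.

*Step 1: a short time changes the mismatch little.* Let $t\le n^{-1/2}$. Since $W_t\ge\theta P$, we have $\sum_xW(x|y)^2/W_t(x|y)\le1+Ct^2$ for every $y$. The function $(u,v)\mapsto u^2/v$ is jointly convex, so
$$\mathbb E_Q[Q/Q_t]\le(1+Ct^2)^n\le e^C .$$
Now use the variational inequality $\mathbb E_\mu u\le\mathrm{KL}(\mu\|Q)+\ln\mathbb E_Qe^u$ with $u=\ln(Q/Q_t)$. It gives, for a constant $C_2$,
$$\mathrm{KL}(\mu\|Q_t)=\kappa+\mathbb E_\mu\ln(Q/Q_t)\le2\kappa+C_2. \tag{9}$$

*Step 2: at some such time, $\ln f_t$ is spread out under $Q_t$.* Fix $w\ge1$ and let $\mathcal A_t=\{x:|\ln f_t(x)-\ell|\le w\}$. We claim that
$$Q_t(\mathcal A_t)\le Cw/\sqrt n\quad\text{for some }t\le n^{-1/2}. \tag{10}$$
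Because $\ell\ge nR/8$, this is trivial if $w+1>\ell/2$. Assume otherwise.

In this step, expectations are under $P^n$. Let $X^{(i)}$ be $X$ with coordinate $i$ resampled, and define
$$\mathcal E(u,v)=\frac12\sum_i\mathbb E\big[(u(X)-u(X^{(i)}))(v(X)-v(X^{(i)}))\big].$$
The logarithmic Sobolev inequality for product measures [Diaconis and Saloff-Coste 1996] states that
$$\mathrm{Ent}(u^2):=\mathbb E\Big[u^2\ln\frac{u^2}{\mathbb Eu^2}\Big]\le C\,\mathcal E(u,u),$$
with $C$ depending only on $P$.

Put $z_0=e^{\ell-w-1}$ and $z_1=e^{\ell+w}$. Let $\Phi(0)=\Phi'(0)=0$, with $\Phi''(z)=1/z$ on $[z_0,z_1]$ and $\Phi''=0$ elsewhere. Then $0\le\Phi(z)\le(2w+1)z$. Let
$$\chi(z)=\int_0^z\sqrt{\Phi''}=2\big(\sqrt{\min[z,z_1]}-\sqrt{z_0}\big)_+,\qquad u_t=\chi(f_t).$$
By Cauchy–Schwarz, $(z-z')(\Phi'(z)-\Phi'(z'))\ge(\chi(z)-\chi(z'))^2$. Therefore
$$-\frac{d}{dt}\mathbb E\Phi(f_t)=\mathcal E(f_t,\Phi'(f_t))\ge\mathcal E(u_t,u_t)\ge c\,\mathrm{Ent}(u_t^2).$$

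The function $u_t$ is supported on $\{f_t>z_0\}$, which has $P^n$-measure at most $1/z_0$. Jensen's inequality then gives $\mathrm{Ent}(u_t^2)\ge(\ln z_0)\,\mathbb Eu_t^2\ge\frac\ell2\mathbb Eu_t^2$. On $\mathcal A_t$ we have $u_t^2\ge4(1-e^{-1/2})^2f_t\ge f_t/2$, so $\mathbb Eu_t^2\ge Q_t(\mathcal A_t)/2$. Integrating in time,
$$c\,\ell\int_0^{n^{-1/2}}Q_t(\mathcal A_t)\,dt\le\mathbb E\Phi(f_0)\le2w+1 .$$
Since $\ell\ge nR/8$, this proves (10).

*Step 3: $\ln f_t$ is concentrated under $\mu$.* On the support of $\mu$,
$$\ell-\ln f_t=\Big(\ell-\ln\frac\mu{P^n}\Big)+\ln\frac\mu{Q_t}.$$
The first term is non-negative and has $\mu$-mean $s$. The negative part of the second has mean at most $1/e$, because $(\ln z)_+\le z/e$. By (9), for all $t\le n^{-1/2}$,
$$\mathbb E_\mu|\ln f_t-\ell|\le s+2\kappa+C_2+1 .$$

Let $w$ be twice the right side, so that $\mu(\mathcal A_t)\ge1/2$ for all these $t$. Choose $t$ as in (10). Data processing for the event $\mathcal A_t$ gives
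$$2\kappa+C_2\ge\mathrm{KL}(\mu\|Q_t)\ge\frac12\ln\frac1{Q_t(\mathcal A_t)}-\ln2\ge\frac12\ln\frac{\sqrt n}{Cw}-\ln2 .$$
Finally, $\ln w\le\ln(1+s)+\kappa+C$. Hence $\frac52\kappa\ge\frac12\ln\frac{\sqrt n}{1+s}-C$, which is part (a).

### Part (b)

Put $f=Q/P^n$. For all $x$ we have $Q(x)\ge(\theta p_{min})^n$ and $|\ln f(x)|\le Cn$. Suppose that $\kappa<e^{-C_3n}$, where $C_3$ is a large constant.

Pinsker's inequality gives $\|\mu-Q\|_1\le\sqrt{2\kappa}$. So $Q\le2\mu$ at every point. Also $\mathbb E_Q\ln f\ge\mathbb E_\mu\ln f-Cn\sqrt{2\kappa}$, and $\mathbb E_\mu\ln f=K-\kappa$. Thus
$$\max_x\ln f(x)\le\ell+1,\qquad\mathrm{KL}(Q\|P^n)\ge K-1. \tag{11}$$

For $0<\eta\le\theta/2$, define the channel $W'=(W-\eta P)/(1-\eta)$. Let $Q'$ be the same mixture as $Q$, with $W'$ in place of $W$. By joint convexity,
$$\mathrm{KL}(Q'\|Q)\le n\max_y\mathrm{KL}\big(W'(\cdot|y)\,\|\,W(\cdot|y)\big)\le C\eta^2n .$$

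The law $Q$ is obtained from $Q'$ by resampling each coordinate from $P$ with probability $\eta$. Let $\mathcal I$ be the random set of coordinates that are kept. Then
$$\mathrm{KL}(Q\|P^n)\le\mathbb E_{\mathcal I}\,\mathrm{KL}(Q'_{\mathcal I}\|P^{\mathcal I})\le(1-\eta)\,\mathrm{KL}(Q'\|P^n).$$
The first inequality is convexity. For the second, expand by the chain rule. The term for $i\in\mathcal I$ can only grow when we condition on all earlier coordinates instead of those in $\mathcal I$, and each $i$ lies in $\mathcal I$ with probability $1-\eta$.

Combining these bounds with (11),
$$\ell+1\ge\mathbb E_{Q'}\ln f=\mathrm{KL}(Q'\|P^n)-\mathrm{KL}(Q'\|Q)\ge(1+\eta)(K-1)-C\eta^2n .$$
Therefore $s\ge\eta nR/8-C\eta^2n-3$. Fix $\eta$ to be a small constant. For $n\ge C$ the right side exceeds $\eta nR/32$. This contradicts $s\le cn$ when $c=\eta R/32$. ∎

## Appendix C – Proof of Lemma 3

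Write $k=2^m$ and $x=\min[T,Z]$. All constants in this appendix are absolute.

*Case 1: $x\le k^{-2}$.* Use the $m$-fold iterate of Arıkan's transform. One step replaces two copies of a source by
$$(U_1\oplus U_2;S_1,S_2)\qquad\text{and}\qquad(U_2;S_1,S_2,U_1\oplus U_2).$$
Their $Z$ parameters are at most $2Z$ and exactly $Z^2$, respectively [Arıkan 2010]. Direct calculation shows that their $T$ parameters are $\mathbb E|b_1b_2|=T^2$ and $\mathbb E\max[|b_1|,|b_2|]\le2T$. So each parameter is squared on one branch and at most doubled on the other.

Follow the parameter that equals $x$ at the start. By induction, a child whose path squares it $w$ times has that parameter at most $(kx)^{2^w}\le x^{2^{w-1}}$. The potential of this child is at most $C4^{-w}g$. Hence
$$\sum_ig_i\le Cg\sum_{w=0}^m\binom mw4^{-w}=C(5/4)^mg\le C\sqrt k\,g .$$

*Case 2: $x>k^{-2}$.* Here $g\ge(3+2\ln k)^{-2}$, so it suffices to find a kernel with $\sum_ig_i\le C\sqrt k$. Choose $G$ uniformly among invertible matrices. For $u\ne u'$, the first $i$ bits of $Gu$ and $Gu'$ agree with probability at most $2^{-i}$.

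Write $p(u|s)$ for the conditional law of $U^k$ given $S^k$, and let $\iota=-\log_2p(U^k|S^k)$. This is a sum of $k$ i.i.d. non-negative terms of mean $H$. Each term exceeds $z$ with probability at most $2^{1-z}$. Fix $i$ and put $t=|i-kH|\le k$. Bernstein's inequality gives
$$\Pr[|\iota-kH|>t/2]\le2e^{-ct^2/k}. \tag{12}$$

Suppose $i\le kH$. For each $s$, split $p(\cdot|s)$ into the part $p'$ on which $p(u|s)\le2^{-i-t/2}$ and a remainder. Map $p'$ through the first $i$ rows of $G$. By the collision bound and Cauchy–Schwarz, the expected $L^1$ distance of its image from the uniform measure of equal mass is at most
$$\Big(2^i\sum_up'(u)^2\Big)^{1/2}\le2^{-t/4}.$$
The remainder adds at most twice its mass. The parameter $T_i$ is at most the $L^1$ distance of $V^i$ from uniform, averaged over $S^k$. Thus
$$\mathbb E_GT_i\le2^{-t/4}+2\Pr[\iota<kH-t/2].$$

Suppose $i>kH$. At most $2^{i-t/2}$ vectors satisfy $p(u|S^k)\ge2^{-i+t/2}$. Guess $U^k$ by looking for one of them that agrees with $V^{i-1}$. Averaged over $G$, the guess is wrong with probability at most $\Pr[\iota>kH+t/2]+2^{1-t/2}$. For any bit source, the least error probability in guessing the bit is $P_e=\mathbb E(1-|b|)/2$, and Jensen's inequality gives $Z\le2\sqrt{P_e}$. Thus
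$$\mathbb E_GZ_i\le2\big(\Pr[\iota>kH+t/2]+2^{1-t/2}\big)^{1/2}.$$

In both cases, (12) and $t\ge t^2/k$ give $\mathbb E_G\min[T_i,Z_i]\le\min[1,Ce^{-ct^2/k}]$. Since $\psi$ is increasing and concave,
$$\sum_{i=1}^k\mathbb E_Gg_i\le C\sum_{i=1}^k\Big(1+\frac{(i-kH)^2}k\Big)^{-2}\le C\sqrt k .$$
Some kernel does at least as well as this average. ∎
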